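# The minimax delay of real-time profile monitoring under Gaussian process residuals, for every bounded class of shape changes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Real-time monitoring of additive manufacturing compares each sensor reading with a fitted profile, in the presence of a layer effect and autocorrelated residuals. This article determines, up to constant factors, the smallest worst-case delay with which a control chart can detect a change in the shape of that profile. The in-control model is assumed known. The explanatory variables are i.i.d., or form a Markov chain that restarts from its stationary law with probability at least $\varepsilon$ at each step. Within a layer, the residuals may have any nonsingular stationary Gaussian covariance. The changes may range over any class of centered shapes that are bounded by $b$ and have standard deviation at least one. The change magnitude and false alarm rate are arbitrary, and the constants depend only on $b$ and $\varepsilon$.

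The delay is given by one formula, in which the residuals enter through two spectral sums and the class through one function that does not involve the residuals. We evaluate it for Hölder classes, quantized deep networks, AR(1) residuals and residuals with spectral zeros. The optimal chart combines an explicit difference of two $T^2$ statistics with a maximin test, for which we prove existence only.

**KEYWORDS:** Profile monitoring; mixed-effects model; Gaussian process; deep neural network; minimax detection delay

## 1. Introduction

In metal additive manufacturing, a photodiode records tens of thousands of melt pool measurements per layer. An anomaly is best detected while its layer is still being printed, so the profile must be monitored point by point. This differs from conventional profile monitoring, which judges each profile after it is complete (Qiu *et al.*, 2010).

Xu *et al.* (2023) addressed this task with a Deep Mixed-Effects Model (DMEM), made of a neural network mean, a random layer effect and AR(1) residuals. They built incremental $T^2$ and likelihood ratio charts, compared their delays numerically, and suggested Gaussian process residuals as a more general model. Their work raises a basic question. When the mean is flexible enough to change in almost any way, how soon can a change be detected, and how does the answer depend on the residual kernel?

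Existing theory answers parts of this question. Lorden (1971) and Lai (1998) obtained first-order delays for a fixed change as the false alarm rate vanishes. Later work allows nonlinear growth of information (Liang *et al.*, 2023) and nonparametric alternatives (Saha and Ramdas, 2026). Cao *et al.* (2018) treated Gaussian observations with signals in finite unions of convex sets, and Chen *et al.* (2022) treated high-dimensional mean shifts. Bastian *et al.* (2026) monitored neural network regressions under serial dependence, with delays for fixed changes that are optimal up to a logarithm. For fixed samples with independent errors, minimax testing rates are known for many particular classes (Baraud, 2002; Ingster and Suslina, 2003; Ingster *et al.*, 2010), and Addario-Berry *et al.* (2010) gave bounds for combinatorial classes. Random designs with dependent errors have been studied mainly for estimation (Yang, 2001). To our knowledge, no earlier result gives matching delay bounds for a general class and a general kernel.

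Three difficulties arise. First, a general class has no basis or sparsity pattern around which to build a chart. Second, a general covariance can be nearly singular, so that a few directions carry most of the information and the log-likelihood ratio does not concentrate. Third, once a change has been missed, it contaminates the forecasts used to decorrelate later data.

We overcome these difficulties for a known in-control model, a regenerating random design and uniformly bounded shapes. Theorem 1 shows that, up to constants, there are only two ways to detect a change. A chart can notice that the residuals contain extra broadband noise, or it can notice that they are correlated with a member of the class. The faster of the two is minimax optimal.

Section 2 formulates the problem. Section 3 gives the minimax delay and the chart, Section 4 works out special cases, and Section 5 concludes. Proofs are in the appendices.

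## 2. Mixed-effects modeling of the monitored stream

### 2.1. Model formulation

Each profile has $n\in\{1,2,\dots,\infty\}$ points, and successive profiles are joined into one stream. If time $t$ is the $j$th point of profile $i$, then

$$y_t=g(x_t)+h(x_t)\mathbf 1\{t>\nu\}+e_t,\qquad e_t=\xi_i+\gamma_{ij}. \tag{1}$$

Here $\nu\ge0$ is the unknown change time, and $\nu=\infty$ means in control. As is usual in Phase II, $g$ and the laws of $(e_t)$ and $(x_t)$ are known. Write $r_t=y_t-g(x_t)$.

**Assumption 1.** The $\xi_i$ are i.i.d. $N(0,\sigma_\xi^2)$ with $\sigma_\xi\ge 0$. Independently of them, the sequences $(\gamma_{ij})_j$ are independent copies of the first $n$ terms of a centered stationary Gaussian sequence. The covariance matrix $\Sigma_t$ of $(e_1,\dots,e_t)$ is nonsingular for every $t$.

**Assumption 2.** The design $(x_t)$ is independent of $(e_t)$. It is a stationary Markov chain on a standard Borel space, with marginal $P$ and transition kernel $K(x,\cdot)\ge\varepsilon P(\cdot)$ for all $x$, where $\varepsilon\in(0,1]$.

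The case $\varepsilon=1$ is an i.i.d. design. Also covered is a scan that follows any $P$-preserving rule and jumps to a fresh random position with probability $\varepsilon$. A purely deterministic raster is not covered.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(P)$.

**Assumption 3.** The change is $h=\ell+\delta f$. The magnitude $\delta>0$ and a nonempty class $\mathcal F$ are given, while $\ell\in\mathbb R$ and $f\in\mathcal F$ are unknown. Every $f\in\mathcal F$ satisfies

$$\int f\,dP=0,\qquad \|f\|\ge1,\qquad \sup|f|\le b. \tag{2}$$

No smoothness, convexity or entropy condition is placed on $\mathcal F$.

A chart is a stopping time $T\ge1$ for the filtration $(\mathcal G_t)$ generated by the observations and any random numbers drawn so far. It has false alarm rate $\alpha\in(0,1]$ if

$$\mathbb P_\infty(T\le t)\le\alpha t\quad\text{for all }t. \tag{3}$$

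This gives an in-control average run length of at least $1/(2\alpha)$ points. It also prevents false alarms from being concentrated at the start; Bhattacharyya and Ramdas (2026) use a linear constraint for the same purpose. We measure delay by Lorden's criterion,

$$D(T)=\sup_{\nu,\ell,f}\ \operatorname{ess\,sup}\ \mathbb E_{\nu,h}\big[(T-\nu)^+\mid\mathcal G_\nu\big].$$

The minimax delay $D^*$ is the infimum of $D(T)$ over all charts satisfying (3).

### 2.2. Information measures

Let $\mu_1\ge\dots\ge\mu_t$ be the eigenvalues of $\delta^2\Sigma_t^{-1}$, and define

$$M_t=\sum_{i=1}^t\mu_i,\qquad \Psi_t=\sum_{i=1}^t\frac{\mu_i^2}{1+\mu_i}. \tag{4}$$

Define the *energy* of the class by

$$\mathcal E(M)=\inf_\pi\ \log\sum_{f,f'}\pi(f)\pi(f')\exp\{M\langle f,f'\rangle\},\qquad M\ge0, \tag{5}$$

where $\pi$ ranges over finitely supported distributions on $\mathcal F$. The sum is the classical second moment used for lower bounds in white noise (Ingster and Suslina, 2003). It does not involve the residuals. Finally, put

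$$I_t=\Psi_t+\mathcal E(M_t).$$

Unless stated otherwise, $c$ and $C$, with or without subscripts, are positive constants depending only on $(b,\varepsilon)$. We write $\kappa=(2-\varepsilon)/\varepsilon$, and $\mathbf f=(f(x_1),\dots,f(x_t))^\top$.

## 3. Optimal online monitoring

### 3.1. The minimax delay

**Theorem 1.** *Under Assumptions 1–3, let*

$$t^*=\min\Big\{t\ge1:\ \Psi_t+\mathcal E(M_t)\ge\log\frac1{\alpha t}\Big\}. \tag{6}$$

*Then, for every $\delta>0$ and $\alpha\in(0,1]$,*

$$c\,t^*\le D^*\le C\,t^*,$$

*where $c$ and $C$ depend only on $b$ and $\varepsilon$.*

The proof is in Appendix D. The result is nonasymptotic and uniform over the kernel, the random-effect variance, the profile length, the dimension of $x$ and the class.

Some dependence on $b$ is unavoidable. A change supported on a set of probability $q$ is invisible until the design enters that set. Its delay is therefore at least of order $1/(q+\alpha)$, even when $t^*=1$.

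Theorem 1 rests on two fixed-sample results, which hold for every positive definite $t\times t$ matrix $\Sigma$. In both, $x=(x_1,\dots,x_t)$ follows Assumption 2, $\mathcal F$ satisfies (2), and $M,\Psi$ are computed from $\Sigma$ as in (4). Let $Q_0$ be the law of $(x,z)$ when $z\sim N(0,\Sigma)$ is independent of $x$.

### 3.2. An information bound for all charts

**Theorem 2.** *Let $\pi$ be finitely supported on $\mathcal F$. Let $Q_\pi$ be the law of $(x,z)$ when $f\sim\pi$ is independent of $x$ and $z\mid x,f\sim N(\delta\mathbf f,\Sigma)$. Then*

$$\mathrm{KL}(Q_\pi\,\|\,Q_0)\le C\Psi+\log\sum_{f,f'}\pi(f)\pi(f')\exp\{\kappa M\langle f,f'\rangle\}.$$

A direct second moment calculation can be dominated by rare designs when $\Sigma$ is nearly singular. The proof, in Appendix B, avoids this by splitting the observation into two independent ones. The first has bounded precision, and the second carries information at most $C\Psi$.

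### 3.3. A control chart attaining the bound

The first ingredient is a centered difference of two $T^2$ statistics,

$$S=z^\top\Sigma^{-1}z-z^\top(\Sigma+\delta^2I)^{-1}z-(M-\Psi).$$

For $L\ge1$, the *spectral rule* signals when

$$S\ge2\sqrt{\Psi(L+1)}+2(L+1). \tag{7}$$

It uses no knowledge of $\mathcal F$. The second ingredient is a maximin test against $\mathcal F$.

**Theorem 3.** *There are constants $C_1\ge1$ and $c_1>0$ with the following property. Suppose $L\ge1$ and*

$$\Psi+\mathcal E(M/C_1)\ge C_1L. \tag{8}$$

*Then some randomized test has level at most $e^{-L}$ under $Q_0$, and power at least $c_1$ against $z\mid x\sim N(\delta\mathbf f+m,\Sigma)$, for every $f\in\mathcal F$ and every fixed $m\in\mathbb R^t$. If $\Psi\ge C_1L$, rule (7) is such a test.*

The proof is in Appendix C. It combines two classical devices, the truncated second moment (Ingster and Suslina, 2003) and the convexity of Bayes acceptance regions (Birnbaum, 1955). The arbitrary vector $m$ absorbs both the unknown level and the contamination of forecasts. This allows the test to be restarted, as in Algorithm 1.

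---

**Algorithm 1:** Online monitoring

*Input:* a window length $u$ and a number $L\ge1$, such that (8) holds for $\Sigma_u$ and $e^{-L}\le2u\alpha$.

Divide time into consecutive stretches of $2u$ points. At the end of each stretch:

1. Take a prespecified window of $u$ consecutive points in the stretch whose residual covariance is $\Sigma_u$. Lemma 1(c) shows that one exists.
2. Subtract from their residuals $r_t$ the in-control conditional mean given all residuals before the stretch. Let $\Sigma'\preceq\Sigma_u$ be the conditional covariance.
3. Add independent $N(0,\Sigma_u-\Sigma')$ noise, and call the result $z$.
4. Signal if the test of Theorem 3 rejects.

---

## 4. Case studies

Throughout this section Assumptions 1–3 hold, $\alpha\le e^{-1}$ and $L=\log(1/\alpha)$. Define

$$H(L)=\min\{M:\mathcal E(M)\ge L\},$$

$$\tau_1=\min\{t:\Psi_t\ge L\},\qquad \tau_2=\min\{t:M_t\ge H(L)\},\qquad \tau=\min(\tau_1,\tau_2),$$

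with $\min\emptyset=\infty$. The results below are proved in Appendix E.

**Corollary 1.** *We have $c\min(\tau,\alpha^{-1/2})\le D^*\le C\tau$. In particular, $D^*\asymp\tau$ when $\tau\lesssim\alpha^{-1/2}$. Algorithm 1 with rule (7) alone attains delay at most $C\tau_1$.*

### 4.1. Classes of changes

**Proposition 1.** *Let $P$ be uniform on $[0,1]^d$.*

1. *If $\mathcal F$ is a single shape, then $H(L)\asymp L$.*
2. *If $\mathcal F$ consists of all shapes satisfying (2), then $H(L)=\infty$.*
3. *Let $\mathcal F$ consist of the shapes satisfying (2) for which $\delta f$ lies in the unit Hölder ball of order $s$. If $b\ge b_0(s,d)$ and $\delta\le\delta_0(s,d)$, then $H(L)\asymp L+\sqrt{kL}$, where $k=\delta^{-d/s}$.*
4. *Let $b\ge2$. Let $\mathcal F$ consist of the shapes satisfying (2) that are computed by ReLU networks with at most $p$ hidden layers of a fixed width at least two. Suppose the weights and biases range over a fixed finite set containing $\{0,\pm\frac12,\pm1,\pm2,\pm4\}$. Then $H(L)\asymp L+p$ for all sufficiently large $p$.*

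*The implied constants may also depend on $s$, $d$, the width and the weight set.*

Thus the effective dimension of a smooth class enters through its square root, whereas the size of a deep network enters linearly.

### 4.2. Residual kernels

**Corollary 2.** *Suppose $n\ge2$ and $\operatorname{Cov}(\gamma_{ij},\gamma_{ij'})=\sigma_\gamma^2\omega^{|j-j'|}$ with $0\le\omega<1$. Put $v=\sigma_\gamma^2(1-\omega)$. For $\delta^2\le v$,*

$$\tau\asymp\min\Big\{\frac{Lv^2}{\delta^4},\ \frac{H(L)\,v}{\delta^2}\Big\},$$

*uniformly in $\omega$, $\sigma_\gamma$, $\sigma_\xi$, $n$ and $\mathcal F$.*

For the residual model of Xu *et al.* (2023), the layer effect therefore changes $\tau$ by at most a constant factor. Strong autocorrelation shortens it.

**Corollary 3.** *Let $n=\infty$ and $\delta\le1$. Suppose the residuals $\gamma_{1j}$ have a bounded spectral density $\varphi$. Suppose also that, for some $a>0$, $A>0$ and $\lambda_0$,*

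$$\varphi(\lambda)\le A|\lambda-\lambda_0|^{2a}\ \text{ near }\lambda_0,\qquad \operatorname{Leb}\{\lambda\in[-\pi,\pi]:\varphi(\lambda)\le y\}\le Ay^{1/(2a)}\ \text{ for all }y>0.$$

*Then, with constants that may also depend on the residual law,*

$$\tau\asymp\begin{cases}\min\{L\delta^{-4},\,H(L)\delta^{-2}\},&a<1/4,\\ \min\{L\delta^{-1/a},\,H(L)\delta^{-2}\},&1/4<a<1/2,\\ (L/\delta^2)^{1/(2a)},&a>1/2.\end{cases}$$

The last case includes every stationary ARMA model with a moving-average root on the unit circle, $a$ being the largest multiplicity of such a root. In the range $\tau\lesssim\alpha^{-1/2}$, the explicit rule (7) then detects an unknown bounded shape as fast, up to constants, as any chart that is told the shape. The delay also grows more slowly than the classical $\log(1/\alpha)$. Table 1 gives examples.

**Table 1.** Order of $D^*$ for small $\delta$ and the classes of Proposition 1. Each entry is valid when it is at most $\alpha^{-1/2}$.

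| Class | AR(1), $v=1$ | Unit-root MA(1), $n=\infty$ |
|---|---|---|
| Known shape | $L/\delta^2$ | $\sqrt L/\delta$ |
| Hölder | $\min\{L/\delta^4,\ (L+\sqrt{kL})/\delta^2\}$ | $\sqrt L/\delta$ |
| ReLU networks | $\min\{L/\delta^4,\ (L+p)/\delta^2\}$ | $\sqrt L/\delta$ |
| All bounded shapes | $L/\delta^4$ | $\sqrt L/\delta$ |

For comparison, a change $\delta f$ moves the mean of the ordinary statistic $z^\top\Sigma_t^{-1}z$ by order $M_t$, against an in-control standard deviation of $\sqrt{2t}$. In the MA(1) case this shift reaches one standard deviation only at $t\asymp\delta^{-4/3}$.

## 5. Conclusion and discussion

Under Assumptions 1–3, we determined the minimax delay of incremental profile monitoring up to constants depending only on $b$ and $\varepsilon$. The kernel and the class of changes can be analyzed separately and then combined through (6).

Several questions remain. First, the in-control model is known here. Errors in the fitted network or the kernel will limit the gains available from nearly noiseless directions. Second, the theorem is not uniform over sharply localized defects, and it does not treat pure level shifts or deterministic scans. Finally, we have not given an efficient algorithm for the maximin test, nor determined exact leading constants.

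## Appendix A. Preliminary lemmas

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For kernels, $k_1\preceq k_2$ means that $k_2-k_1$ is positive semidefinite. We write $\mathbb E_{\pi\otimes\pi}$ for the average over two independent draws from $\pi$.

**Lemma 1.**

(a) *If $0\preceq k_1\preceq k_2$ on a finite set, then $1\le\mathbb E_{\pi\otimes\pi}e^{k_1}\le\mathbb E_{\pi\otimes\pi}e^{k_2}$ for every $\pi$.*

(b) *$\mathcal E$ is nondecreasing and $b^2$-Lipschitz, $\mathcal E(0)=0$, and $\mathcal E(qM)\ge q\mathcal E(M)$ for $q\ge1$.*

(c) *Any $2t$ consecutive times contain $t$ consecutive times whose residual covariance is $\Sigma_t$. The sequences $M_t,\Psi_t,I_t$ are nondecreasing, and for integers $q\ge1$,*

$$M_{2qt}\ge qM_t,\qquad\Psi_{2qt}\ge q\Psi_t,\qquad I_{2qt}\ge qI_t.$$

*Proof.* (a) By the Schur product theorem, $e^{k_1}-1$ and $e^{k_2}-e^{k_1}=e^{k_1}(e^{k_2-k_1}-1)$ are positive semidefinite. Their averages under $\pi\otimes\pi$ are therefore nonnegative.

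(b) Monotonicity follows from (a), the Lipschitz bound from $\langle f,f'\rangle\le b^2$, and the last claim from Jensen's inequality.

(c) If a profile starts among the first $t$ times, take $t$ times from that start. Otherwise the first $t$ times lie in one profile, and stationarity applies.

Next let $\psi(\mu)$ be either $\mu$ or $\mu^2/(1+\mu)$. Both are nonnegative, increasing and convex. For disjoint sets $J_1,\dots,J_q\subset\{1,\dots,u\}$,

$$\operatorname{tr}\psi(\delta^2\Sigma_u^{-1})\ge\sum_i\operatorname{tr}\psi\big(\delta^2(\Sigma_u^{-1})_{J_iJ_i}\big)\ge\sum_i\operatorname{tr}\psi\big(\delta^2((\Sigma_u)_{J_iJ_i})^{-1}\big).$$

The first step applies $w^\top\psi(B)w\ge\psi(w^\top Bw)$ to orthonormal eigenvectors $w$ of the diagonal blocks. The second uses the Schur complement inequality $(\Sigma^{-1})_{JJ}\succeq(\Sigma_{JJ})^{-1}$. One set gives monotonicity, and $q$ disjoint windows give the inequalities for $M$ and $\Psi$. Part (b) then gives those for $I$. ∎

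**Lemma 2.** *Let $B$ be a fixed positive semidefinite matrix, and let $k_B(f,f')=\mathbb E\,\mathbf f^\top B\mathbf f'$.*

(a) *As kernels on centered functions, $\kappa^{-1}(\operatorname{tr}B)\langle\cdot,\cdot\rangle\preceq k_B\preceq\kappa(\operatorname{tr}B)\langle\cdot,\cdot\rangle$.*

(b) *For $f,f'\in\mathcal F$, the variable $Z=\mathbf f^\top B\mathbf f'-k_B(f,f')$ satisfies $\mathbb EZ^2\le C\|B\|_F^2$. There is $c_0\in(0,1]$ such that $\mathbb Ee^Z\le\exp(C\|B\|_F^2)$ whenever $\|B\|\le c_0$.*

*Proof.* Write $K=\varepsilon P+(1-\varepsilon)R$, where $R$ is a Markov kernel preserving $P$. Then

$$K^l=\{1-(1-\varepsilon)^l\}P+(1-\varepsilon)^lR^l. \tag{9}$$

(a) For centered $f\in L^2(P)$, (9) shows that $\operatorname{Cov}(\mathbf f)$ is the Schur product of two matrices. One is $((1-\varepsilon)^{|j-l|})$, whose eigenvalues lie in $[\kappa^{-1},\kappa]$. The other is the covariance of $f$ along a stationary $R$-chain, which has constant diagonal $\|f\|^2$. The Schur product theorem gives

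$$\kappa^{-1}\|f\|^2I\preceq\operatorname{Cov}(\mathbf f)\preceq\kappa\|f\|^2I.$$

Take the trace against $B$. Since $k_B$ is symmetric and bilinear, the kernel inequalities follow.

(b) We use two published results.

* Samson (2000, Section 2 and Corollary 4): Suppose $Y\in[0,1]^t$ has uniform mixing coefficients $\phi_l$, and put $\Gamma=1+\sum_{l\ge1}\sqrt{2\phi_l}$. Then every convex 1-Lipschitz $F$ satisfies $\mathbb P(|F(Y)-\mathbb EF(Y)|\ge y)\le2e^{-y^2/(2\Gamma^2)}$.
* Adamczak (2015): If a centered vector $Y$ satisfies this concentration inequality for all such $F$, then for a universal $c'>0$,

$$\mathbb P(|Y^\top BY-\mathbb EY^\top BY|\ge y)\le2\exp\Big\{-c'\min\Big(\frac{y^2}{\Gamma^4\|B\|_F^2},\frac{y}{\Gamma^2\|B\|}\Big)\Big\}.$$

By (9), the centered vectors $\mathbf f\pm\mathbf f'$ have $\phi_l\le(1-\varepsilon)^l$. Their entries are bounded by $2b$, so both results apply after rescaling. Polarization and integration of the tail give

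$$\mathbb E|Z|^j\le C^j\big(j^{j/2}\|B\|_F^j+j^j\|B\|^j\big).$$

Since $\|B\|\le\|B\|_F$, the case $j=2$ is the variance bound. For small $\|B\|$, summing $\mathbb Ee^Z\le1+\sum_{j\ge2}\mathbb E|Z|^j/j!$ gives the exponential bound. ∎

## Appendix B. Proof of Theorem 2

Put $V_0=(\Sigma+c_0^{-1}\delta^2I)^{-1}$ and $U_0=\Sigma^{-1}-V_0\succ0$. The eigenvalues of $\delta^2V_0$ are $\mu_i/(1+\mu_i/c_0)$. Hence

$$\|\delta^2V_0\|\le c_0,\qquad\|\delta^2V_0\|_F^2\le\Psi,\qquad\delta^2\operatorname{tr}V_0\le M,\qquad\delta^2\operatorname{tr}U_0\le\Psi/c_0. \tag{10}$$

Given $(x,f)$, draw independently $z_1\sim N(\delta\mathbf f,V_0^{-1})$ and $z_2\sim N(\delta\mathbf f,U_0^{-1})$. Under the null, use mean zero. Then $\Sigma(V_0z_1+U_0z_2)$ has the law of $z$ under both hypotheses. By data processing, it suffices to bound the divergence for $(x,z_1,z_2)$, which we do by the chain rule.

The divergence for $(x,z_1)$ is at most the logarithm of the null second moment of its likelihood ratio. By Lemma 2(b) and (10), this logarithm satisfies

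$$\log\mathbb E_{\pi\otimes\pi}\mathbb E_x\exp(\delta^2\mathbf f^\top V_0\mathbf f')\le C\Psi+\log\mathbb E_{\pi\otimes\pi}\exp\{\delta^2k_{V_0}(f,f')\}.$$

By Lemmas 1(a) and 2(a), the last term is at most $\log\mathbb E_{\pi\otimes\pi}e^{\kappa M\langle f,f'\rangle}$.

Given $(x,z_1)$, the alternative law of $z_2$ is a posterior mixture of the laws $N(\delta\mathbf f,U_0^{-1})$. By convexity, its expected divergence from $N(0,U_0^{-1})$ is at most

$$\tfrac12\delta^2\,\mathbb E\,\mathbf f^\top U_0\mathbf f\le\frac{\kappa b^2}{2c_0}\Psi.$$

Adding the two contributions proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Put $V=(\Sigma+\delta^2I)^{-1}$, $U=\Sigma^{-1}-V$ and $N=M-\Psi$, so that $S=z^\top Uz-N$. Both $\delta^2V$ and $\Sigma^{1/2}U\Sigma^{1/2}$ have eigenvalues $a_i=\mu_i/(1+\mu_i)\le1$. Diagonalizing $\Sigma$ gives

$$\sum_i a_i=N,\qquad\sum_i a_i^2\le\Psi,\qquad\delta^2\operatorname{tr}U=\Psi,\qquad U\Sigma U\preceq U,\qquad\delta^2V^2\preceq U. \tag{11}$$

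For $\theta=(f,m)$, write $v_\theta=\delta\mathbf f+m$.

**Step 1: the spectral rule.** Under $Q_0$, $S$ has the law of $\sum_i a_i(\zeta_i^2-1)$ with independent standard normal $\zeta_i$. By Laurent and Massart (2000, Lemma 1), this sum is at least $2(y\sum_i a_i^2)^{1/2}+2y\max_i a_i$ with probability at most $e^{-y}$. Thus (7) has level at most $e^{-L-1}$.

Under $\theta$ and given $x$, the statistic $S$ has mean $G=v_\theta^\top Uv_\theta$ and variance at most $2\Psi+4G$. Lemma 2, together with $\delta^2\|U\|\le\delta^2\|U\|_F\le\Psi$, gives

$$\bar G:=\mathbb EG\ge\Psi/\kappa+m^\top Um,\qquad\operatorname{Var}G\le C(\Psi^2+\Psi\,m^\top Um)\le C\bar G^2.$$

By the Paley–Zygmund inequality, $G\ge\bar G/2$ with probability at least some $c_2>0$.

Suppose $\bar G\ge C_2L$, where $C_2$ is a sufficiently large constant. The control limit in (7) is then at most

$$\big(2\sqrt{2\kappa/C_2}+4/C_2\big)\bar G\le\bar G/4.$$

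On the event $G\ge\bar G/2$, Chebyshev's inequality gives

$$\mathbb P(S<G/2\mid x)\le16(\kappa+1)/G\le1/2.$$

Consequently, (7) has power at least $c_2/2$ whenever

$$\Psi/\kappa+m^\top Um\ge C_2L. \tag{12}$$

Taking $C_1\ge\kappa C_2$ proves the last assertion of the theorem. It remains to treat

$$\Psi<\kappa C_2L,\qquad\theta\in\Theta:=\{(f,m):f\in\mathcal F,\ m^\top Um<C_2L\}. \tag{13}$$

**Step 2: a test against a given prior.** Add independent $N(0,\delta^2I)$ noise to $z$. The result is $\tilde z=v_\theta+w$ under $\theta$ and $\tilde z=w$ under the null, where $w\sim N(0,V^{-1})$ is independent of $x$.

Let $\pi$ be finitely supported on $\Theta$. Form the mixture likelihood ratio for half the true mean:

$$\Lambda=\sum_\theta\pi(\theta)\exp\Big(\tfrac12v_\theta^\top V\tilde z-\tfrac18v_\theta^\top Vv_\theta\Big).$$

Accept on $\mathcal A_x=\{\tilde z:\Lambda\le e^{L+1}\}$. This set is convex, because $\Lambda$ is convex in $\tilde z$. Since $\mathbb E_0\Lambda=1$, the level is at most $e^{-L-1}$.

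Let $\Theta_0$ be the set of support points at which the power is below $1/4$. We claim that $\pi(\Theta_0)\le1/2$. Expanding $\Lambda^2$ and completing the square gives

$$e^{L+1}\ge\mathbb E_0[\Lambda^2\mathbf 1_{\mathcal A_x}]=\sum_{\theta,\theta'}\pi(\theta)\pi(\theta')\,\mathbb E_{x,w}\Big[e^{v_\theta^\top Vv_{\theta'}/4}\,\mathbf 1\Big\{\frac{v_\theta+v_{\theta'}}2+w\in\mathcal A_x\Big\}\Big]. \tag{14}$$

Fix $\theta,\theta'\in\Theta_0$. With probability at least $1/2$, both $v_\theta+w$ and $v_{\theta'}+w$ lie in $\mathcal A_x$. By convexity, so does their midpoint.

The variable $v_\theta^\top Vv_{\theta'}$ has mean

$$k(\theta,\theta')=\delta^2k_V(f,f')+m^\top Vm'.$$

By Lemma 2, (11) and (13), its variance is at most

$$C\big(\|\delta^2V\|_F^2+\delta^2m^\top V^2m+\delta^2m'^\top V^2m'\big)\le C_3L.$$

It is therefore at least $k(\theta,\theta')-2\sqrt{C_3L}$ with probability at least $3/4$. This event and the midpoint event occur together with probability at least $1/4$. Discarding the other nonnegative terms in (14), we obtain

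$$e^{L+1}\ge\tfrac14e^{-\sqrt{C_3L}/2}\sum_{\theta,\theta'\in\Theta_0}\pi(\theta)\pi(\theta')e^{k(\theta,\theta')/4}.$$

The kernel $m^\top Vm'$ is positive semidefinite, so Lemma 2(a) gives $k\succeq(N/\kappa)\langle f,f'\rangle$. If $\pi(\Theta_0)>0$, apply Lemma 1(a) and (5) to $\pi$ conditioned on $\Theta_0$. This yields

$$e^{L+1}\ge\tfrac14e^{-\sqrt{C_3L}/2}\,\pi(\Theta_0)^2\exp\Big\{\mathcal E\Big(\frac N{4\kappa}\Big)\Big\}. \tag{15}$$

For $C_1\ge4\kappa$, Lemma 1(b), (8) and (13) give

$$\mathcal E\Big(\frac N{4\kappa}\Big)\ge\mathcal E\Big(\frac M{C_1}\Big)-b^2\Psi\ge\{C_1-(1+b^2)\kappa C_2\}L.$$

The constants $C_2$ and $C_3$ do not depend on $C_1$. For large enough $C_1$, (15) therefore forces $\pi(\Theta_0)\le1/2$. Hence the $\pi$-average power is at least $1/8$.

**Step 3: one test for all alternatives.** The randomized tests based on $(x,\tilde z)$ with level at most $e^{-L-1}$ form a convex, weak-* compact subset of $L^\infty$ of the null law. Each alternative has a density with respect to that law. Its power is thus an affine, weak-* continuous function of the test.

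For any finite subset of $\Theta$, the minimax theorem for separately continuous bi-affine functions on compact convex sets (Sion, 1958) and Step 2 give a test with power at least $1/8$ throughout that subset. By the finite intersection property, one test has this power throughout $\Theta$.

Finally, reject if either this test or rule (7) rejects. The level is at most $2e^{-L-1}\le e^{-L}$. By (12) and (13), the power is always at least $c_1=\min(c_2/2,1/8)$. ∎

## Appendix D. Proof of Theorem 1

**Upper bound.** We first analyze Algorithm 1 for any admissible input $(u,L)$.

In control, each window gives a pair $(x,z)$ with law $Q_0$. Hence

$$\mathbb P_\infty(T\le t)\le\lfloor t/(2u)\rfloor e^{-L}\le\alpha t.$$

Now consider a stretch lying wholly after the change, and condition on everything before it. Then $z=\delta\mathbf f+m+w$, where:

* $w$ is the forecast error of $(e_t)$ on the window plus the added noise. It is $N(0,\Sigma_u)$ and is independent of the past and of the design.
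* $m$ is $\ell\mathbf 1$ minus the linear forecast applied to the earlier values $h(x_s)\mathbf 1\{s>\nu\}$. It is fixed by the conditioning.

By (9), the conditional law of the window's design is at least $\varepsilon$ times its stationary law. Theorem 3 thus gives a conditional signal probability of at least $\varepsilon c_1$ in every such stretch. It follows that

$$D(T)\le2u\{1+(\varepsilon c_1)^{-1}\}. \tag{16}$$

Put $L^*=\log\{1/(\alpha t^*)\}$. If $L^*<1$, signal independently with probability $\alpha$ at each time. This satisfies (3) and has delay $1/\alpha<et^*$.

If $L^*\ge1$, take $L=L^*$ and $u=2\lceil C_1^2\rceil t^*$. Lemma 1 gives

$$\Psi_u+\mathcal E(M_u/C_1)\ge C_1I_{t^*}\ge C_1L^*.$$

Also $e^{-L^*}=\alpha t^*\le2u\alpha$. The input is admissible, and (16) gives $D^*\le Ct^*$.

**Lower bound.** Let $T$ satisfy (3). Let $q$ be an integer at least as large as both $\kappa$ and the constant in Theorem 2. Put $t=\lfloor(t^*-1)/(32q)\rfloor$, and first suppose $t\ge1$.

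Set $L=\log\{1/(32q\alpha t)\}$. Since $32qt<t^*$, Lemma 1(c) and the definition of $t^*$ give

$$0\le8I_{2qt}\le I_{32qt}<L.$$

Choose $\pi$ within 1 of the infimum defining $\mathcal E(\kappa M_t)$. For a change with $\nu=0$ and $\ell=0$, Theorem 2 and Lemma 1 give

$$\mathrm{KL}(Q_\pi\,\|\,Q_0)\le q\Psi_t+\mathcal E(qM_t)+1\le I_{2qt}+1\le L/8+1.$$

Let $\beta=Q_\pi(T\le t)$. By (3), $Q_0(T\le t)\le\alpha t\le e^{-L}/32$. Data processing for the event $\{T\le t\}$ yields

$$\beta(L+\log32)-\log2\le L/8+1.$$

Since $1+\log2<\frac12\log32$, we get $\beta\le1/2$. Some $f\in\mathcal F$ therefore has $\mathbb P_{0,\delta f}(T>t)\ge1/2$, and

$$D(T)\ge\frac{t+1}2\ge\frac{t^*}{64q}.$$

If $t=0$, the same bound follows from $T\ge1$. ∎

## Appendix E. Proofs for Section 4

Lemma 1(b) gives $H(L)\ge L/b^2$ for every class. We use this repeatedly.

**Proof of Corollary 1.** Since $I_\tau\ge L$, we have $t^*\le\tau$. If $t^*\le\alpha^{-1/2}$, then $I_{t^*}\ge L/2$, so one of its two terms is at least $L/4$. Lemma 1 then gives $\tau\le8t^*$. The bounds on $D^*$ follow from Theorem 1. For the last claim, take $u=2\lceil C_1\rceil\tau_1$, so that $\Psi_u\ge C_1L$, and apply (16). ∎

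**Proof of Proposition 1.**

*Part 1.* Here $\mathcal E(M)=M\|f\|^2$.

*Part 2.* The uniform distribution on $J$ Rademacher functions gives $\mathcal E(M)\le\log\{1+(e^M-1)/J\}$. Let $J\to\infty$.

*Part 3.* Piecewise Taylor approximation on cubes with side a small multiple of $\delta^{1/s}$ gives a linear space of dimension $k_1\lesssim k$ within distance $1/2$ of every $f\in\mathcal F$. The projection $u_f$ of $f$ on this space has $\|u_f\|^2\ge3/4$.

We follow the argument of Welch (1974). For an integer $r\ge1$, the second moment operator of $u_f^{\otimes r}$ under $\pi$ has trace at least $(3/4)^r$ and rank at most $\binom{k_1+r-1}r$. Its squared Frobenius norm therefore satisfies

$$\mathbb E_{\pi\otimes\pi}\langle u_f,u_{f'}\rangle^{2r}\ge(3/4)^{2r}\Big\{\frac r{e(k_1+r)}\Big\}^r.$$

By Lemma 1(a), projecting cannot increase the sum in (5). After projecting, every term of its exponential series has nonnegative average. Keeping the term of order $2r$ and using $(2r)!\le(2r)^{2r}$ gives

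$$\mathcal E(M)\ge r\log\frac{9M^2}{64e\,r(k_1+r)}.$$

Taking $r=\lceil L\rceil$ shows that $H(L)\lesssim L+\sqrt{kL}$.

Conversely, partition the cube into $k_2\asymp k$ cells with side a large multiple of $\delta^{1/s}$. Place a rescaled copy of a fixed smooth mean-zero bump in each cell, with an independent random sign, and normalize so that $\|f\|=1$. These functions lie in $\mathcal F$ when $b\ge b_0$ and $\delta\le\delta_0$. The inner product of two independent draws is an average of $k_2$ independent signs, so $\mathcal E(M)\le M^2/(2k_2)$. Hence $H(L)\gtrsim L+\sqrt{kL}$.

*Part 4.* Counting networks gives $\log|\mathcal F|\lesssim p$. The diagonal terms in (5) give $\mathcal E(M)\ge M-\log|\mathcal F|$. Thus $H(L)\lesssim L+p$.

For the converse we use iterated tent maps, as in Telgarsky (2016). Let $x^{(1)}$ be the first coordinate of $x$, and let $1\le j\le J=2^r-1$. The recursion $z\leftarrow(z+\beta_ix^{(1)})/2$, started at zero and run through the binary digits $\beta_i$ of $j$, computes $j2^{-r}x^{(1)}$ in $r$ layers of width two.

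Let $\Delta(z)=2\operatorname{dist}(z,\mathbb Z)$. It equals $2z_+-4(z-\frac12)_+$ on $[0,1]$ and satisfies $\Delta(\Delta(z))=\Delta(2z)$. After $r+1$ applications of $\Delta$ and one more layer, the network can output

$$f_j(x)=4\Delta(jx^{(1)})-2.$$

This function is centered, is bounded by 2, and has $\|f_j\|^2=4/3$. It lies in $\mathcal F$ for $r=\lfloor(p-2)/2\rfloor$.

The cosine coefficients of $\Delta$ are absolutely summable. For each $l\ge1$, the functions $\cos(2\pi ljx^{(1)})$ are orthogonal in $j$. The Gram matrix of the $f_j$ therefore has bounded operator norm. For uniform $\pi$, the averages of $\langle f,f'\rangle$ and $\langle f,f'\rangle^2$ are then $O(1/J)$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives

$$\mathcal E(M)\le\log(1+Ce^{2M}/J).$$

So $H(L)\ge H(1)\gtrsim p$ for large $p$, and hence $H(L)\gtrsim L+p$. ∎

**Proof of Corollary 2.** Put $\rho=\delta^2/v\le1$. The AR(1) covariance has smallest eigenvalue at least $\sigma_\gamma^2(1-\omega)/(1+\omega)\ge v/2$, so all $\mu_i\le2\rho$. The vector $(1,-1)^\top$ is an eigenvector of $\Sigma_2$ with eigenvalue $v$, whatever $\sigma_\xi$ is. Lemma 1(c) gives

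$$\lfloor t/4\rfloor\rho\le M_t\le2t\rho,\qquad\lfloor t/4\rfloor\rho^2/2\le\Psi_t\le4t\rho^2.$$

Thus $\tau_1\asymp L/\rho^2$ and $\tau_2\asymp H(L)/\rho$. ∎

**Proof of Corollary 3.** Constants may now depend on the residual law. We first show that

$$\mu_j\le C\delta^2(t/j)^{2a}\quad(1\le j\le t),\qquad\mu_1\ge c\delta^2t^{2a}. \tag{17}$$

Write $\hat w(\lambda)=\sum_lw_le^{\mathrm il\lambda}$, and normalize $\varphi$ so that

$$w^*\Sigma_tw=\sigma_\xi^2|\hat w(0)|^2+\frac1{2\pi}\int_{-\pi}^{\pi}\varphi|\hat w|^2.$$

Let $w^{(1)},\dots,w^{(j)}$ be orthonormal eigenvectors for the $j$ smallest eigenvalues of $\Sigma_t$. The function $\sum_i|\hat w^{(i)}|^2$ has integral $2\pi j$, and it is at most $t$ by Bessel's inequality. Choose $y=c(j/t)^{2a}$ so that $\{\varphi\le y\}$ has measure at most $\pi j/t$. At least half of the integral then lies where $\varphi>y$. The $j$ eigenvalues sum to at least $jy/2$, so the largest of them is at least $y/2$. This proves the first bound.

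For the second, take $w_l=\chi(l/t)e^{-\mathrm il\lambda_0}$, with $\chi\ne0$ smooth and supported in $(0,1/3)$. For large $t$, $w^*w\asymp t$. Summation by parts gives, for every $r$,

$$|\hat w(\lambda)|\le C_rt(1+t|\lambda-\lambda_0|)^{-r},$$

with distance measured on the circle. Hence $\int\varphi|\hat w|^2\le Ct^{1-2a}$. Subtract from $w$ its translate by $\lfloor t/2\rfloor$. This removes the random-effect term, doubles the squared norm and multiplies the integral by at most four. The Rayleigh quotient is at most $Ct^{-2a}$. Adjusting constants for small $t$ completes (17).

If $a>1/2$, (17) gives

$$c\delta^2t^{2a}-1\le\mu_1-1\le\Psi_t\le M_t\le C\delta^2t^{2a}.$$

Since $H(L)\ge L/b^2$, we obtain $\tau\asymp\tau_1\asymp(L/\delta^2)^{1/(2a)}$.

If $a<1/2$, (17) and $M_t\ge t\delta^2/\operatorname{Var}(e_1)$ give $M_t\asymp t\delta^2$. Thus $\tau_2\asymp H(L)\delta^{-2}$. For $a\ne1/4$,

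$$\Psi_t\le Ct\int_0^1\min(\delta^2z^{-2a},\delta^4z^{-4a})\,dz\le Ct\,\delta^{\min(4,1/a)}.$$

In the other direction, $\Psi_1\ge c\delta^4$, and (17) gives $\Psi_u\ge c$ for $u=\lceil\delta^{-1/a}\rceil$. Lemma 1(c) now yields $\tau_1\asymp L\delta^{-\min(4,1/a)}$. ∎
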